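\documentclass[5p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{myDef}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\WA}{\mathrm{WA}}

\title{A conditional classification of the compact and actively learnable automata over finite algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a finite set with finitely many gates on it, and consider automata that update their registers by circuits of these gates and accept by inspecting two registers.
Examples include non-deterministic automata and weighted automata over finite semirings.
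We show that for every choice of gates, either all of these automata convert to polynomial-size weighted automata over one prime field, or some need exponentially large weighted automata over every field.
Which case holds can be decided in polynomial time from the gate tables.
In the first case, the automata are efficiently learnable in Angluin's minimal adequate teacher model, by one algorithm that knows neither the gates nor the field.
In the second case they are not efficiently learnable, provided that some pseudorandom function has polynomial-size branching programs.
The same boundary determines whether counter-examples of polynomial length always exist and, under the exponential time hypothesis, whether equivalence can be tested in polynomial time.
For Taylor algebras, such as groups, rings and lattices, the results on learning and equivalence need only one output register.
\end{abstract}

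\maketitle

\section{Introduction}

Weighted automata (WAs) over a field can be learned efficiently from membership and counter-example queries~\cite{BV96,BBBKV00}, just as deterministic finite automata (DFAs) can~\cite{A87}.
Under cryptographic assumptions, non-deterministic finite automata (NFAs) cannot~\cite{AK95}.
Kaznatcheev and Panangaden~\cite{KP21} showed that size does not explain this difference, since WAs over the field of two elements can be exponentially smaller than NFAs.
In their presentation the two models are the same machine with one gate exchanged: an NFA combines its paths by `or' and a WA by `exclusive or'.

In this paper, we ask what happens for all other gates.
Any finite algebra $\A$, meaning a finite set with finitely many gates, defines a model of automata whose registers are updated by circuits over $\A$.
Angluin's algorithm has been extended to automata over general algebraic structures~\cite{HSS20} and studied over particular semirings~\cite{HKRS20,DJ23}, so one might hope for a model that is much more compact than WAs and still efficiently learnable.
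We show that no finite algebra provides one, under a standard cryptographic assumption and provided that acceptance may depend on two registers.
The second proviso ensures that a model can intersect two of its one-register tests.

The answer depends on a property of $\A$ that we call unipotence.
In Theorem~\ref{thm:size}, we show without any assumption that automata over a unipotent algebra have polynomial-size WAs over a prime field, and that every other algebra is exponentially separated from WAs over all fields at once.
We also show that a model with small WAs in two different characteristics already has small DFAs, if these read the input backwards.

In Theorem~\ref{thm:learn}, we show that unipotent algebras have efficient learning, efficient equivalence testing and short counter-examples.
All three fail for every other algebra: the first under Assumption~\ref{ass:prf}, the second under the exponential time hypothesis, and the third unconditionally.
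Theorem~\ref{thm:taylor} removes the second output register for Taylor algebras.
For these algebras it also treats a teacher who reveals the value of the output register.

The closest earlier classifications concern learning formulas over Boolean gates~\cite{D99} and programs over monoids~\cite{GTT06}.
We know of no earlier classification of automata over arbitrary finite algebras.
Our main step is to prove that unipotence bounds the degree of every circuit over $\A$.
It combines the twin monoids of universal algebra~\cite{K99} with an argument from the theory of the Rhodes radical~\cite{AMSV09}, and it extends the bounded degree of programs over $p$-groups~\cite{BST90}.
For hardness, we adapt the repeated inputs of~\cite{PW90,KV94} and the polynomials of Barrington, Beigel and Rudich~\cite{BBR94}.
Polynomials of this kind have been used before for satisfiability over finite algebras~\cite{IKK20}.

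\section{Formal background}

\subsection{Automata over finite algebras}

\begin{myDef}
A \emph{finite algebra} $\A$ is a finite set $A$ with $|A|\geq 2$ and a finite list of operations on $A$, called \emph{gates}.
A \emph{circuit} over $\A$ uses these gates and constants from $A$.
A function $A^n\to A$ computed by a circuit is a \emph{polynomial} of $\A$.
\end{myDef}

The algebra is fixed unless we say otherwise, so constants and exponents may depend on it.

\begin{myDef}
An \emph{$\A$-automaton} with $n\geq 2$ registers over an alphabet $\Sigma$ is given by
\begin{equation}
\langle \alpha\in A^n,\ \{C^\sigma : \sigma\in\Sigma\},\ F\subseteq A^2\rangle,
\end{equation}
where each $C^\sigma:A^n\to A^n$ is a circuit.
For $w=\sigma_1\ldots\sigma_m$, let $C^w=C^{\sigma_m}\circ\cdots\circ C^{\sigma_1}$.
The word $w$ is accepted if the first two registers of $C^w(\alpha)$ form a pair in $F$.
The \emph{size} is $n|\Sigma|$ plus the total number of gates.
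\end{myDef}

An NFA is an automaton over $(\{0,1\},\vee)$ with a register for each state and one for the output.
Similarly, a WA over a finite semiring is an automaton with the gates $x+y$ and $x\mapsto xr$, where $r$ ranges over the semiring.

For a word $v$, let $\chi_v:A^n\to\{0,1\}$ indicate the register contents from which $v$ is accepted.
Then
\begin{equation}
\chi_{\sigma v}=\chi_v\circ C^\sigma.
\label{eq:chi}
\end{equation}

We write $|\WA_\F(L)|$ for the least number of states of a WA over the field $\F$ that computes the indicator function of $L$.
The \emph{Hankel matrix} $H_L$ has $H_L(u,v)=1$ if $uv\in L$, and $0$ otherwise.

\begin{prop}[\cite{CP71,F74}]
$|\WA_\F(L)|=\mathrm{rank}_\F(H_L)$.
\label{prop:hankel}
\end{prop}

A \emph{backward DFA} is a DFA that reads its input from right to left.
We write $D(w)\in\{0,1\}$ for its answer, and $D_q(w)$ for its answer when started in state $q$.
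Reversing its transitions gives an NFA, and a WA over any field, with the same number of states.

\subsection{Tools from universal algebra}

Let $\M$ be the monoid of unary polynomials of $\A$ under composition.

\begin{myDef}
Two maps $g,h\in\M$ are \emph{twins} if there are a polynomial $t$ and tuples of constants $a,b$ with $g(x)=t(x,a)$ and $h(x)=t(x,b)$.
For an idempotent $e\in\M$, the \emph{twin monoid} at $e$ is
\begin{equation}
T_e=\{h\in e\M e : h \text{ is a twin of } e\}.
\end{equation}
\end{myDef}

Every map is its own twin.
If $g,h$ are twins and $g',h'$ are twins, then so are $gg',hh'$.
Thus $T_e$ is a monoid with identity $e$.
It acts faithfully on $e(A)$.

\begin{myDef}
For a prime $p$, the algebra $\A$ is \emph{$p$-unipotent} if every $T_e$ is a $p$-group, possibly trivial.
It is \emph{$0$-unipotent} if every $T_e$ is trivial.
It is \emph{unipotent} if it is $p$-unipotent for some prime $p$.
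\end{myDef}

Twins are useful because a bit can choose between them.

\begin{myDef}
A \emph{program} on bits $b_1,\ldots,b_k$ is a circuit over $\A$ in which each input carries a label $(i,a_0,a_1)$ with $a_0,a_1\in A$.
This input receives the value $a_{b_i}$.
\end{myDef}

A program can negate a bit by exchanging $a_0$ and $a_1$.

\begin{lem}
Let $e\in\M$ be idempotent and let $k\geq 1$.
\begin{enumerate}
\item If $T_e$ is not a group, then some program of size $O(k)$ takes one value on $1^k$ and another value on all other inputs.
\item If $T_e$ is a group whose order is divisible by a prime $p$, then some program of size $O(k)$ has a value that determines, and is determined by, $\sum_i b_i \bmod p$.
\end{enumerate}
\label{lem:gadgets}
\end{lem}

\begin{proof}
For twins $g_0,g_1$ and $a\in A$, the value $g_{b_k}\cdots g_{b_1}(a)$ is computed by a program of size $O(k)$.
A finite monoid that is not a group contains an idempotent $f$ other than its identity.
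In the first case, take $g_1=e$, $g_0=f$, and $a$ with $e(a)\neq f(a)$.
In the second, take $g_0=e$, an element $g_1$ of order $p$, and $a\in e(A)$ moved by $g_1$.
\end{proof}

We call these programs a \emph{conjunction} and a \emph{$p$-counter}.
An algebra that is not unipotent has conjunctions, or has counters for two different primes.

\begin{lem}
Let $D$ be a backward DFA with $m$ states, let $q_1,\ldots,q_k$ be states, and let $\varphi$ be a program of size $g$.
An $\A$-automaton of size $O(|\Sigma|(m+g))$ can hold
$\varphi(D_{q_1}(w),\ldots,D_{q_k}(w))$
in a register after reading any word $w$.
\label{lem:simulate}
\end{lem}

\begin{proof}
For each state $q$ and pair $(a_0,a_1)\in A^2$, keep a register with the value $a_{D_q(w)}$.
If $\delta$ is the transition function, then $D_q(w\sigma)=D_{\delta(q,\sigma)}(w)$.
So these registers are updated by copying.
One more register applies $\varphi$ to their new values.
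Initialize all registers with their values for the empty word.
\end{proof}

By taking a disjoint union, we can also use Lemma~\ref{lem:simulate} on bits that come from different backward DFAs.

\section{Size of $\A$-automata and WAs}

We first determine how much an algebra can save over weighted automata.

\begin{thm}
Every finite algebra $\A$ falls into exactly one of the following cases.
\begin{enumerate}
\item $\A$ is $0$-unipotent.
Every $\A$-automaton of size $s$ has an equivalent backward DFA with $s^{O(1)}$ states.
\item $\A$ is $p$-unipotent for exactly one prime $p$.
Every $\A$-automaton of size $s$ has an equivalent WA over $\F_p$ with $s^{O(1)}$ states.
There are $\A$-automata of size $O(k)$ whose languages need $2^{\Omega(k)}$ states as NFAs, and as WAs in every other characteristic.
\item $\A$ is not unipotent.
There are $\A$-automata of size $O(k)$ whose languages need $2^{\Omega(k)}$ states as WAs over every field.
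\end{enumerate}
The case can be found in polynomial time from the gate tables.
\label{thm:size}
\end{thm}

The cases are exclusive and exhaustive because a group that is a $p$-group for two primes is trivial.

\subsection{Unipotent algebras have small WAs}

Let $V$ be the vector space over $\F$ with basis $\{[a]:a\in A\}$.
Each $g\in\M$ extends to a linear map $[g]$ on $V$, and each gate extends to a multilinear map.
Let $\R$ be the span of the maps $[g]$.

\begin{myDef}
A \emph{translation} is a map obtained from a gate by fixing all arguments but one.
Let $\R_0\subseteq\R$ be the algebra generated by the identity and the translations.
The \emph{twin ideal} $\I_\F$ is the ideal of $\R_0$ generated by the differences $[g]-[h]$, where $g$ and $h$ are translations from the same gate with the same free argument.
\end{myDef}

\begin{lem}
Let $\F$ have characteristic $p\geq 0$.
If $\A$ is $p$-unipotent, then $\I_\F^{|A|}=0$.
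\label{lem:nilpotent}
\end{lem}

\begin{proof}
The $\R$-module $V$ has a composition series of length at most $|A|$.
It is enough to show that twins act identically on every composition factor $W$, since $\I_\F$ then sends each term of the series into the next.
We omit brackets for maps acting on $W$.

Among the idempotents of $\M$ that are non-zero on $W$, choose $e$ with $|e(A)|$ minimal.
The identity is a candidate, so $e$ exists.
For non-zero $v\in eW$ we have $e\R ev=e\R v=eW$.
Thus $eW$ is irreducible under $e\M e$.

The elements of $e\M e$ that permute $e(A)$ form its group of units $G$.
The remaining elements form an ideal $J$, possibly empty.
An idempotent in $J$ has a smaller image than $e$, so it is zero on $W$.
In any product of $|J|+1$ elements of $J$, two prefixes coincide, say $x=xy$ with $y\in J$.
Then $x=xy^i$ for all $i$.
Some $y^i$ is idempotent, so the product is zero on $W$.
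Hence the span of $J$ is an ideal acting nilpotently on the irreducible module $eW$, and it must act as zero.
It follows that $eW$ is irreducible under $G$.

Conjugation by an element of $G$ preserves twins and fixes $e$, so $T_e$ is a normal subgroup of $G$.
It fixes a non-zero vector of $eW$, because it is trivial or is a $p$-group acting in characteristic $p$.
Its fixed space is $G$-invariant, so $T_e$ acts trivially on $eW$.

Now let $g,h$ be twins and let $m,m'\in\M$.
Then $u=emgm'e$ and $u'=emhm'e$ are twins.
If both lie in $J$, both are zero on $W$.
Otherwise, say $u\in G$.
Then $u^{-1}u'\in T_e$, so again $u$ and $u'$ agree on $W$.
Therefore
\begin{equation}
e\R\,(g-h)\,\R eW=0.
\end{equation}
By irreducibility, $\R eW=W$, and $e\R v\neq 0$ for every non-zero $v\in W$.
So $g-h$ is zero on $W$.
\end{proof}

To turn this into a bound on circuits, we need a notion of degree.

\begin{myDef}
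A function from $A^n$ to a vector space has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ coordinates.
\end{myDef}

Fix $o\in A$.
Let $\Delta_i f(x)$ be $f(x)$ minus the value of $f$ with $x_i$ replaced by $o$, and let $\Delta_S=\prod_{i\in S}\Delta_i$.
Let $f_S$ be $\Delta_Sf$ with all coordinates outside $S$ set to $o$.
Inclusion--exclusion gives
\begin{equation}
f=\sum_S f_S,\qquad \Delta_Sf=\sum_{T\supseteq S}f_T.
\label{eq:mobius}
\end{equation}
Thus $f$ has degree at most $d$ exactly when $f_S=0$ for all $|S|>d$.
Such an $f$ is determined by its values on the set $Z_d$ of points with at most $d$ coordinates different from $o$.
Note that $|Z_d|\leq(n|A|)^d$.

\begin{lem}
Suppose $\I_\F^{|A|}=0$.
Let $\rho\geq 2$ bound the arities of the gates and put $d_0=\rho^{|A|-1}$.
For every polynomial $f$ of $\A$, the function $x\mapsto[f(x)]$ has degree at most $d_0$.
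\label{lem:degree}
\end{lem}

\begin{proof}
Unfold a circuit for $f$ into a formula.
Identifying variables or fixing them cannot raise the degree, so we may assume that the leaves are distinct variables.
Fix $x$ and a set $S$ of more than $d_0$ leaves, which we call marked.

By multilinearity, $\Delta_S[f](x)$ is the value of the formula in $V$ when each marked leaf $i$ carries $[x_i]-[o]$ and each other leaf carries $[x_i]$.
The sum of the coordinates of a gate's output is the product of the corresponding sums for its inputs.
Hence a subformula with a marked leaf has coordinate sum zero, and its value is a combination of vectors $[a]-[o]$.

Walk from the root to a leaf, always entering a child with the most marked leaves.
At each gate on this path, fixing the values of the other children gives a linear map in $\R_0$.
If another child has a marked leaf, this map is in $\I_\F$.
The number of marked leaves below us falls only at such gates, and by a factor of at most $\rho$ each time.
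It starts above $\rho^{|A|-1}$ and ends at $1$, so there are at least $|A|$ such gates.
The product of the maps along the path is therefore zero.
\end{proof}

\begin{prop}
If $\I_\F^{|A|}=0$, then every $\chi_v$ has degree at most $d=2d_0$ over $\F$.
The language $L$ of an $\A$-automaton with $n$ registers satisfies $|\WA_\F(L)|\leq(n|A|)^d$.
\label{prop:upper}
\end{prop}

\begin{proof}
The first two coordinates $f_1,f_2$ of $C^v$ are polynomials, however long $v$ is.
Since $\chi_v$ is a bilinear function of $[f_1]$ and $[f_2]$, it has degree at most $d$.
The $\chi_v$ thus span a space of dimension at most $|Z_d|$.
Now use $H_L(u,v)=\chi_v(C^u(\alpha))$ and Proposition~\ref{prop:hankel}.
\end{proof}

In characteristic zero, the influence argument of Nisan and Szegedy~\cite{NS94} gives more.

\begin{prop}
If $\A$ is $0$-unipotent, then every $\A$-automaton with $n$ registers has an equivalent backward DFA with $n^{O(1)}$ states.
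\label{prop:dfa}
\end{prop}

\begin{proof}
By Lemma~\ref{lem:nilpotent} and Proposition~\ref{prop:upper}, each $\chi=\chi_v$ has degree at most $d$ over the reals.
Give $A^n$ the uniform measure and let $E_i$ average over coordinate $i$.
The $E_i$ are commuting orthogonal projections.
On functions of at most $d$ coordinates, and hence on their span, $\sum_i(1-E_i)$ has eigenvalues at most $d$.
So
\begin{equation}
\sum_i\|\chi-E_i\chi\|_2^2\leq d.
\label{eq:influence}
\end{equation}

A non-zero function $f$ of degree at most $d$ is non-zero on at least a fraction $|A|^{-d}$ of all points.
Indeed, if $S$ is maximal with $f_S\neq0$, then $\Delta_Sf=f_S$ by Equation~\ref{eq:mobius}.
So $f$ stays non-zero under every assignment to the coordinates outside $S$.

Suppose $\chi$ depends on coordinate $i$, and apply this to $\Delta_i\chi$.
Wherever $\Delta_i\chi\neq0$ we have $|\chi-E_i\chi|\geq1/|A|$.
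The $i$th term of Equation~\ref{eq:influence} is therefore at least $|A|^{-d-2}$.
Hence $\chi$ depends on at most $K=d|A|^{d+2}$ coordinates, and there are $O(n^K)$ different functions $\chi_v$.
They are the states of a backward DFA with the transitions of Equation~\ref{eq:chi}, in which $\chi_v$ accepts if $\chi_v(\alpha)=1$.
\end{proof}

\subsection{All remaining conversions are exponential}

Our witnesses adapt the inner-product automaton of~\cite{KP21}.

\begin{lem}
There is a backward DFA with $2k+2$ states, including states $q_1,\ldots,q_k$, such that $D_{q_i}(xy)=x_{k+1-i}\,y_{k+1-i}$ for all $x,y\in\{0,1\}^k$.
\label{lem:products}
\end{lem}

\begin{proof}
Use states $q_i,r_i$ for $1\leq i\leq k$, an accepting sink and a rejecting sink.
For $i>1$, both letters send $q_i$ to $q_{i-1}$ and $r_i$ to $r_{i-1}$.
The letter $1$ sends $q_1$ to $r_k$ and $r_1$ to the accepting sink.
The letter $0$ sends $q_1$ and $r_1$ to the rejecting sink.
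\end{proof}

We use a standard formula for rank~\cite{BW01}.
If $\varphi(b)=\sum_S c_S\prod_{i\in S}b_i$, then the matrix with entries $\varphi(x_1y_1,\ldots,x_ky_k)$ equals $Z^T\mathrm{diag}(c_S)Z$, where $Z(S,x)=\prod_{i\in S}x_i$.
The matrix $Z$ is triangular with ones on the diagonal.
So the rank is the number of non-zero $c_S$.

\begin{prop}
In each case below, there are $\A$-automata of size $O(k)$ over $\{0,1\}$ whose languages need $2^{\Omega(k)}$ states:
\begin{enumerate}
\item as WAs over every field, if $\A$ has conjunctions;
\item as NFAs, and as WAs in every characteristic other than $p$, if $\A$ has $p$-counters;
\item as WAs over every field, if $\A$ has counters for two different primes $p$ and $q$.
\end{enumerate}
\label{prop:lower}
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:simulate} and~\ref{lem:products}, an automaton of size $O(k)$ can apply the programs of Lemma~\ref{lem:gadgets} to the bits $b_i=x_iy_i$ of a word $xy$.
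We look at the part of the Hankel matrix with $|x|=|y|=k$.

In the first case, accept when all $b_i$ are zero.
All $2^k$ coefficients of $\prod_i(1-b_i)$ are non-zero.

In the second case, accept when $p$ divides $\sum_ib_i$.
Over the algebraic closure of a field whose characteristic is not $p$,
\begin{equation}
c_S=\frac1p\sum_{\zeta^p=1}(\zeta-1)^{|S|}.
\end{equation}
The $p-1$ numbers $\zeta-1$ with $\zeta\neq1$ are distinct and non-zero.
By the Vandermonde determinant, $c_S$ cannot vanish for $p-1$ consecutive positive values of $|S|$.
So the rank is at least $\binom kj$ for some $j$ within $p$ of $k/2$.

For NFAs, each state gives an all-ones rectangle of the Hankel matrix, and these rectangles cover the ones~\cite{KP21}.
The two sides of such a rectangle span orthogonal subspaces of $\F_p^k$.
A subspace of dimension $j$ has at most $2^j$ zero-one vectors, because $j$ coordinates determine the others.
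So each rectangle has at most $2^k$ entries.
There are at least $3^k$ ones, and hence at least $(3/2)^k$ states.

In the third case, use one output register for each counter and accept when $pq$ divides $\sum_ib_i$.
Given a field, we may assume by symmetry that its characteristic is not $p$.
Restrict $x$ and $y$ to be constant on $\lfloor k/q\rfloor$ blocks of $q$ coordinates and zero elsewhere.
This gives the matrix of the second case on $\lfloor k/q\rfloor$ bits.
\end{proof}

Lemma~\ref{lem:nilpotent} and Propositions~\ref{prop:upper}, \ref{prop:dfa} and~\ref{prop:lower} give the size bounds of Theorem~\ref{thm:size}.
It remains to recognize the cases.

\begin{prop}
For a prime $p$, the algebra $\A$ is $p$-unipotent if and only if $\I_{\F_p}^{|A|}=0$.
The case of Theorem~\ref{thm:size} can be found in polynomial time.
\label{prop:test}
\end{prop}

\begin{proof}
One direction is Lemma~\ref{lem:nilpotent}.
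If $\A$ is not $p$-unipotent, it has conjunctions, or $q$-counters for some $q\neq p$.
Proposition~\ref{prop:lower} then rules out the conclusion of Proposition~\ref{prop:upper} over $\F_p$.

The spaces $\R_0$, $\I_{\F_p}$ and the powers of $\I_{\F_p}$ have dimension at most $|A|^2$.
Their bases can be computed by multiplying matrices until the span stops growing.
We only need to test primes $p\leq\max(|A|,3)$, because a twin group acts faithfully on at most $|A|$ points.
The algebra is $0$-unipotent exactly when both $2$ and $3$ pass.
\end{proof}

For example, a finite group with its multiplication gate is unipotent exactly when it is a $p$-group.
In one direction, its left multiplications are twins of the identity.
In the other, its translations generate a $p$-group, whose augmentation ideal over $\F_p$ is nilpotent.
A set of Boolean gates is unipotent exactly when all of them are affine over $\F_2$.
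Indeed, affine twins differ by a constant, while any other gate has a permutation and a constant map as twin translations.

\section{Active learning of $\A$-automata}

In the minimal adequate teacher model~\cite{A87}, the learner can ask for the value of the target on any word.
It can also submit a hypothesis, and is then told that it is correct or is given a counter-example.
We call a learner \emph{efficient} if, at every moment, its running time is polynomial in the size of the target automaton and the length of the longest counter-example so far.
Hypotheses may use any representation that can be evaluated on words in polynomial time.
Our learner will be deterministic, and our lower bound also covers randomized learners that succeed with probability $2/3$.

\begin{assume}
There is a pseudorandom family of functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$ in which every $f_\kappa$ has a deterministic branching program of size $\lambda^{O(1)}$.
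Pseudorandom means that no probabilistic polynomial-time algorithm with oracle access distinguishes $f_\kappa$, for a random key $\kappa$, from a random function with non-negligible advantage.
\label{ass:prf}
\end{assume}

This holds if there are pseudorandom functions of logarithmic depth, and so follows from the decisional Diffie--Hellman assumption or the hardness of factoring Blum integers~\cite{NR04}.
We use the exponential time hypothesis (ETH) in the following equivalent form~\cite{IPZ01}: for some $\varepsilon>0$, satisfiability of 3-CNFs with $r$ clauses cannot be decided in time $O(2^{\varepsilon r})$.

\begin{thm}
If a finite algebra $\A$ is unipotent, then:
\begin{enumerate}
\item $\A$-automata are efficiently learnable;
\item equivalence of $\A$-automata is decidable in polynomial time;
\item any two inequivalent $\A$-automata disagree on a word whose length is polynomial in their sizes.
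\end{enumerate}
If $\A$ is not unipotent, then already over a binary alphabet (1) fails under Assumption~\ref{ass:prf}, (2) fails under ETH, and (3) fails unconditionally.
\label{thm:learn}
\end{thm}

\subsection{One learner for all unipotent algebras}

We use the known learner for WAs as a subroutine.

\begin{prop}[\cite{BBBKV00}; see also \cite{BV96,KP21}]
A function $\Sigma^*\to\F_p$ of Hankel rank $r$ can be learned with at most $r+1$ hypotheses, each a WA over $\F_p$.
The time until the $j$th hypothesis is polynomial in $j$, $|\Sigma|$, $\log p$ and the length of the longest counter-example.
\label{prop:walearn}
\end{prop}

The field does not have to be known in advance.

\begin{prop}
One algorithm learns every regular language $L$ in time polynomial in $|\Sigma|$, the length of the longest counter-example, and $\min_\F|\WA_\F(L)|$.
\label{prop:universal}
\end{prop}

\begin{proof}
Suppose that $H_L$ has rank at most $n\geq1$ over some field.
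We claim that it has rank less than $2n$ over $\F_p$ for a prime $p\leq2n$.
The rank depends only on the characteristic, and the rank over $\F_2$ is at most the rank over $\mathbb Q$.
So we need only consider a characteristic $q>2n$.
Every minor of order $2n$ is then divisible by $q^n$.
By Hadamard's inequality, its absolute value is at most $(2n)^n$.
Hence these minors vanish over $\mathbb Q$, and $p=2$ works.

For $n=1,2,\ldots$ and each prime $p\leq2n$, run the learner of Proposition~\ref{prop:walearn} for at most $2n$ hypotheses.
For a hypothesis $h$, submit the language $\{w:h(w)=1\}$.
A counter-example to this language is also a counter-example to $h$.
The claim bounds the value of $n$ at which we stop.
\end{proof}

Together with Theorem~\ref{thm:size}, this proves statement (1) for unipotent algebras.

For statements (2) and (3), let $\A$ be $p$-unipotent and run two automata side by side on $n$ registers in total.
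Let $\psi_v$ be the difference, over $\F_p$, of their functions $\chi_v$.
Each $\psi_v$ has degree at most $d$, so we can test linear dependence by evaluating on $Z_d$.
Starting from the empty word, keep a word $v$ if $\psi_v$ is outside the span of those kept so far, and in that case examine all words $\sigma v$.
At most $|Z_d|$ words are kept, each shorter than $|Z_d|$.
By Equation~\ref{eq:chi}, the final span contains every $\psi_v$.
The automata are equivalent exactly when they agree on the kept words.

\subsection{Building small locks}

To make membership queries unhelpful, we want a bit that is visible only when several checks succeed.

\begin{myDef}
A \emph{$k$-lock} is a function $\tau$ on $\{0,1\}^k\times\{0,1\}$ such that $\tau(b,0)\neq\tau(b,1)$ exactly when $b=1^k$.

A class of automata \emph{has small locks} if there is a constant $c$ with the following property.
For each $k$, there are a $k$-lock $\tau$ and a constant $C_k$ such that, given binary backward DFAs $D^1,\ldots,D^{k+1}$ with at most $m$ states each, we can construct an automaton of the class that computes
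\begin{equation}
w\mapsto\tau(D^1(w),\ldots,D^{k+1}(w)),
\end{equation}
with size and construction time at most $C_km^{c\sqrt k}$.
\end{myDef}

The product construction would use $m^{k+1}$ states.
What matters is that the exponent here is $o(k)$.

\begin{lem}
If $\A$ is not unipotent, then $\A$-automata have small locks.
\label{lem:locks}
\end{lem}

\begin{proof}
Take $\tau$ to be the `and' of $k+1$ bits.
If $\A$ has conjunctions, Lemma~\ref{lem:simulate} gives size $O(km)$.

Otherwise $\A$ has counters for different primes $p$ and $q$, and we follow~\cite{BBR94}.
Let $P$ and $Q$ be the least powers of $p$ and $q$ above $\sqrt{k+1}$.
Let $z$ be the number of DFAs that reject $w$.
Since $0\leq z<PQ$, we have $z=0$ exactly when both $P$ and $Q$ divide $z$.
Consider
\begin{equation}
\sum_{|S|<P}(-1)^{|S|}\prod_{i\in S}(1-D^i(w))=\sum_{j<P}(-1)^j\binom zj.
\label{eq:bbr}
\end{equation}
The right side is the coefficient of $X^{P-1}$ in $(1-X)^{z-1}$.
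In $\F_p[X]/(X^P)$ we have $(1-X)^P=1$, so modulo $p$ this coefficient depends only on $z\bmod P$.
It equals $1$ for $z=0$ and $0$ for $0<z<P$.

The left side has at most $2^{k+1}$ products, each computed by a backward DFA with at most $m^P$ states.
Feed these bits to a $p$-counter, repeating a bit $p-1$ times when its sign is negative.
By Lemma~\ref{lem:simulate}, one output register then tells us whether $P$ divides $z$.
Use the other for $Q$.
Since $P,Q=O(\sqrt k)$, the size is as required.
\end{proof}

\subsection{Small locks prevent efficient learning}

The last step of the next proof is the compression test familiar from natural proofs~\cite{RR97}.

\begin{prop}
Under Assumption~\ref{ass:prf}, a class with small locks is not efficiently learnable.
\label{prop:hard}
\end{prop}

\begin{proof}
Suppose that a learner runs in time $(s+\ell)^\gamma$ on targets of size at most $s$ with counter-examples of length at most $\ell$.
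Fix $k$ with
\begin{equation}
\gamma(3c\sqrt k+3)\leq k-1.
\label{eq:k}
\end{equation}
Choose $\beta\geq1$ such that each $f_\kappa$ has a branching program with at most $\lambda^\beta$ nodes.
Let $N=2^j$ be the least power of two with $N\geq\lambda^\beta$.
For large $\lambda$ we have $kj\leq\lambda$, and we restrict $f_\kappa$ to inputs of $kj$ bits by padding with zeros.
View such an input $x$ as $k$ blocks of $j$ bits.
Call the $N$-fold repetition $x^N$ a \emph{valid word}.

For $i\leq k$, let $D^i$ check that its input has length $kjN$ and that block $i$ is the same in all $N$ segments of length $kj$.
It stores a position and at most $j$ bits.
These $k$ automata all accept exactly the valid words.

Let $D^{k+1}$ store its position modulo $kj$ and a node of the branching program for $f_\kappa$.
It follows an edge whenever the current letter is a copy of the variable queried at that node.
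On $x^N$ it advances at least once per segment until it reaches a sink, so it returns $f_\kappa(x)$.

For large $\lambda$, all these DFAs have at most $N^3$ states.
The lock gives a target of size $s\leq C_kN^{3c\sqrt k}$.
On $x^N$ its value is $\tau(1^k,f_\kappa(x))$, which determines $f_\kappa(x)$.
On an invalid word $w$ its value is $\tau(D^1(w),\ldots,D^k(w),0)$, which does not depend on $\kappa$.

We now build a distinguisher.
It queries its oracle on all $N^k$ padded inputs and runs the learner for at most $N^{k-1}$ steps.
It answers membership queries by the two formulas above, with the oracle in place of $f_\kappa$.
It tests each hypothesis on all valid words.
If there is an error, it returns that word as a counter-example.
If there is none, it accepts.
It rejects if no hypothesis passes.
Since $k$ is constant, this takes time $\lambda^{O(1)}$.

Suppose the oracle is $f_\kappa$.
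Until we accept, our answers are those of a legitimate teacher whose counter-examples have length $kjN\leq N^2$.
By Equation~\ref{eq:k}, $(s+N^2)^\gamma\leq N^{k-1}$ for large $\lambda$.
So we accept with probability at least $2/3$.

Suppose the oracle is random.
A fixed hypothesis passes with probability at most $2^{-N^k}$, and only $2^{O(N^{k-1})}$ hypotheses can be written in the time allowed.
So we accept with probability $o(1)$.
This contradicts Assumption~\ref{ass:prf}.
\end{proof}

\begin{prop}
A class with small locks has no polynomial bound on the length of shortest counter-examples.
Under ETH, it has no polynomial-time equivalence test.
\label{prop:equiv}
\end{prop}

\begin{proof}
Given $D^1,\ldots,D^k$, build one automaton in which $D^{k+1}$ always accepts and one in which it always rejects.
They disagree exactly on the words accepted by all of $D^1,\ldots,D^k$.

For large $m$, choose distinct primes $m_1,\ldots,m_k\in[m/2,m]$.
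Let $D^i$ accept $w$ when $m_i$ divides $|w|+1$.
The shortest counter-example has length at least $(m/2)^k-1$, while the automata have size at most $C_km^{c\sqrt k}$.
As $k$ is arbitrary, no polynomial bound holds.

Next take a 3-CNF with $r$ clauses and at most $3r$ variables, and divide the clauses evenly into $k$ groups.
Let $D^i$ accept the assignments that satisfy group $i$.
It stores a position and the values of at most $3\lceil r/k\rceil$ variables.
A polynomial-time equivalence test would decide satisfiability in time $2^{O(r/\sqrt k)}$ times a polynomial in $r$, for each fixed $k$.
The constant in the exponent does not depend on $k$, so this contradicts ETH.
\end{proof}

Lemma~\ref{lem:locks} and Propositions~\ref{prop:hard} and~\ref{prop:equiv} finish the proof of Theorem~\ref{thm:learn}.

\subsection{One output register suffices for Taylor algebras}

A \emph{one-register acceptor} is an $\A$-automaton whose acceptance depends only on its first register.
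A \emph{valued automaton} computes the function $\Sigma^*\to A$ given by its first register, as is usual for WAs over a semiring.
Both may have any number of other registers.

\begin{myDef}
The algebra $\A$ is \emph{Taylor} if it has a polynomial $t$ with $t(x,\ldots,x)=x$ such that, for each argument $i$, it satisfies an identity $t(u)=t(v)$, where $u$ and $v$ are tuples of two variables $x,y$ with $u_i=x$ and $v_i=y$.
\end{myDef}

This includes every algebra with a group or semilattice operation, by using $xy^{-1}z$ or $x\wedge y$.

\begin{thm}
Let $\A$ be a finite Taylor algebra.
\begin{enumerate}
\item Theorem~\ref{thm:learn} holds for one-register acceptors.
\item If $\A$ is a direct product of unipotent algebras, then valued $\A$-automata are efficiently learnable.
Otherwise, under Assumption~\ref{ass:prf}, they are not.
\end{enumerate}
\label{thm:taylor}
\end{thm}

Locks are already known in commutator theory~\cite{B01,AM10}.
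In our terms, $\A$ is \emph{supernilpotent} if, for some $k$, no program computes a $k$-lock.

\begin{lem}
If $\A$ is not supernilpotent, then its valued automata and its one-register acceptors have small locks.
\label{lem:notsuper}
\end{lem}

\begin{proof}
For each $k$, fix a program for a $k$-lock $\tau$.
Lemma~\ref{lem:simulate} gives valued automata of size at most $C_km$.
Accepting the single value $\tau(1^k,1)$ gives a Boolean $k$-lock.
\end{proof}

For supernilpotent algebras we use the following structure theorem.
Nilpotence is from~\cite{KS20}, the polynomial $\mu$ is from~\cite[Chapters 7 and 9]{HM88}, and the decomposition is from~\cite{K99,AM10}.

\begin{prop}
Let $\A$ be a finite supernilpotent Taylor algebra.
\begin{enumerate}
\item It has a polynomial $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$.
\item It is nilpotent.
That is, it has congruences $\theta_0\subseteq\cdots\subseteq\theta_r$, from equality to $A^2$, such that for every polynomial $t$, all tuples $a,b$, and all $x\mathrel{\theta_{i+1}}x'$,
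\begin{equation}
t(x,a)\mathrel{\theta_i}t(x,b)\ \Longrightarrow\ t(x',a)\mathrel{\theta_i}t(x',b).
\label{eq:central}
\end{equation}
\item It is a direct product of algebras of prime-power size.
\end{enumerate}
\label{prop:structure}
\end{prop}

\begin{lem}
Let $\B$ be a supernilpotent Taylor algebra whose size is a power of the prime $p$.
Then $\B$ is $p$-unipotent.
\label{lem:factor}
\end{lem}

\begin{proof}
A conjunction is a lock, so every twin monoid is a group by Lemma~\ref{lem:gadgets}.
Let $G$ be the twin group at the identity.
It is transitive, since it contains $x\mapsto\mu(x,a,b)$, which sends $a$ to $b$.
It also preserves congruences.
So all blocks of a congruence have the same size, a power of $p$.

Let $G_i$ be the subgroup that fixes each $\theta_i$-block as a set.
Then $G_0$ is trivial and $G_r=G$.
Take a $\theta_{i+1}$-block $X$.
By Equation~\ref{eq:central}, an element of $G_{i+1}$ that fixes one $\theta_i$-block in $X$ fixes all of them.
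The group induced on these blocks therefore acts freely on a set of $p$-power size, and is a $p$-group.
Since $G_{i+1}/G_i$ embeds in the product of these groups over all $X$, the group $G$ is a $p$-group.

Finally, let $h\in T_e$.
The map $x\mapsto\mu(h(x),e(x),x)$ is a twin of the identity map $x\mapsto\mu(e(x),e(x),x)$.
It agrees with $h$ on the image of $e$, which $h$ preserves.
So $h$ has $p$-power order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:taylor}]
A direct factor of $\A$ is Taylor.
If $\A$ is supernilpotent then so is the factor, because a lock in the factor lifts to $\A$ when the other coordinates of its inputs are held constant.
By Proposition~\ref{prop:structure} and Lemma~\ref{lem:factor}, a supernilpotent $\A$ is thus a product of algebras $\B_i$, where $\B_i$ is $p_i$-unipotent.

The negative part of (2) now follows from Lemma~\ref{lem:notsuper} and Proposition~\ref{prop:hard}.
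For the positive part, consider each factor $\B_i$ and each element $b$ of it.
The words whose value has $i$th component $b$ form the language of a $\B_i$-automaton.
Learn these boundedly many languages in parallel by Proposition~\ref{prop:universal}, and combine their hypotheses into one function, using a default value where they are inconsistent.
A counter-example and one membership query refute at least one of the hypotheses.

For (1), we need small locks when $\A$ is not unipotent.
By Lemma~\ref{lem:notsuper}, we may assume that $\A$ is supernilpotent.
Each twin monoid of $\A$ embeds in a product of twin monoids of the $\B_i$.
So two of the primes differ, say $p_1\neq p_2$.
For $i=1,2$, choose $a,b\in A$ that differ only in factor $i$.
The map $x\mapsto\mu(x,a,b)$ is a non-trivial twin of the identity that changes only factor $i$.
Some power of it has order $p_i$.
These two powers give a $p_1$-counter and a $p_2$-counter that act on different components of one value.
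Applying one after the other puts both outputs of Lemma~\ref{lem:locks} in a single register.
\end{proof}

\section{Discussion and Conclusion}

Kaznatcheev and Panangaden~\cite{KP21} exhibited a model that can be exponentially more compact than NFAs and is still efficiently learnable.
Under Assumption~\ref{ass:prf}, Theorems~\ref{thm:size} and~\ref{thm:learn} identify every finite algebra whose automata have both properties.
They are the algebras whose twin monoids are $p$-groups for one prime $p$ and are not all trivial.
Each of these models is within a polynomial of a subclass of WAs over $\F_p$.
Under the same assumption, the learner of Proposition~\ref{prop:universal} is universal: if any algorithm efficiently learns $\A$-automata, then this one does.

There are three limits to these results:
\begin{enumerate}
\item The hardness of learning and of equivalence testing is conditional.
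The size bounds, the algorithms, and the bounds on counter-examples are not.
\item The exponents depend on the algebra, and we have not optimized them.
Our learner also returns a WA rather than an $\A$-automaton.
\item With one output register, the classification is complete only for Taylor algebras.
For other algebras we still have the unipotent and the non-supernilpotent cases.
We leave open the supernilpotent algebras that are not Taylor and have counters for two primes.
\end{enumerate}

A concrete question in this last direction concerns a hidden DFA that chooses, for each word, between the answers of a WA over $\F_2$ and a WA over $\F_3$.
We do not know whether such languages are efficiently learnable.

\end{document}
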